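\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{strategy}{Strategy}
\newtheorem{algorithm}{Algorithm}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inte}{int}
\newcommand{\M}{\mathcal{M}}

\begin{document}

\title{A Short Proof of the Iteration-Complexity of the Subgradient Method on Riemannian Manifolds with Lower Bounded Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short, self-contained proof is given of the iteration-complexity bounds of Ferreira, Louzeiro and Prudente for the subgradient method on complete Riemannian manifolds with sectional curvature bounded below. It rests on the first and second variation of energy, and needs neither a comparison theorem nor the hyperbolic law of cosines. Exogenous and Polyak's step-sizes are both covered, the former with a smaller constant.
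\end{abstract}

\section{Introduction}

Let $\M$ be a \emph{complete Riemannian manifold with sectional curvature at least $\kappa<0$}, and let $f:\M\to\mathbb{R}\cup\{+\infty\}$ be a \emph{convex function}. Our subject is the speed at which the subgradient method solves the problem
\begin{equation}\label{eq:problem}
\min\{f(p)~:~p\in\M\}.
\end{equation}
In Euclidean space the analysis takes a few lines: expand the squared distance from the new iterate to a solution, and sum. On a manifold, a substitute for this expansion is needed. Moreover, under negative curvature its quadratic term grows with the distance to the solution, so the iterates must also be bounded.

For non-negative curvature, the method was analyzed in \cite{FO} and its complexity in \cite{BFM}. Lower bounded curvature was treated in \cite{WLWY,WLY} for feasibility problems and in \cite{Wang} for \eqref{eq:problem}; see \cite{BCLM} for recent asymptotic results. Ferreira, Louzeiro and Prudente \cite{FLP} proved complexity bounds in this setting, with no boundedness assumption on the iterates. Their starting point is a pair of inequalities, adapted from \cite{WLWY}, that come from Toponogov's theorem and the hyperbolic law of cosines. The first, for the hyperbolic cosine of the distance, bounds the iterates. The second, for the squared distance, is then estimated and summed.

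Two other substitutes for the Euclidean expansion are in common use. The inequality of Zhang and Sra \cite{ZS} has a coefficient that depends only on the distance at the start of the step. Its proof in \cite{ZS} also begins with Toponogov's theorem and the hyperbolic law of cosines, and continues through four auxiliary lemmas. Alternatively, where the squared distance is smooth, the Hessian bound of \cite[Lemma~3.12]{CMS} can be put into Taylor's formula; see, for instance, \cite{Bonnabel,MP} and \cite[Proposition~8.1]{Wu}. One must then control the distance along the whole step. As for boundedness, the subgradient rate in \cite{ZS} assumes a bounded domain, and \cite[Theorem~4]{MRP} removes this assumption for a constant step-size tuned to the initial distance.

Here we give a direct proof of the main complexity theorem \cite[Theorem~2]{FLP}, based on two observations. First, the Zhang--Sra inequality follows, on any complete manifold with curvature at least $\kappa$, from the second derivative test at a single point. The cut locus and non-minimal steps need no separate treatment. Second, completing a square in that same inequality bounds the iterates. What remains is the Euclidean summation. The resulting constant is linear in the sum $\sigma$ of the squared step-sizes, whereas that of \cite{FLP} is exponential in $\sqrt{\sigma}$. The bound for Polyak's step-size \cite[Theorem~4]{FLP} follows as well, with a factor restored that is missing from its statement.

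Section~\ref{sec:basic} fixes the notation and proves the geometric inequality. The complexity bounds are derived in Section~\ref{sec:complexity}, and Section~\ref{sec:examples} examines their constants in two examples. Final comments are in Section~\ref{sec:conclusion}.

\section{Notations and basic concepts}\label{sec:basic}

\emph{Throughout, $\M$ is a connected, complete, finite-dimensional Riemannian manifold whose sectional curvature is at least $\kappa<0$.} Its distance is denoted by $d$. We use two textbook facts; see \cite[Chapters~7 and~9]{doCarmo}. One is the Hopf--Rinow theorem: geodesics are defined for all time, any two points are joined by a minimal geodesic, and closed bounded sets are compact.

The other is the pair of variation formulas. Given a geodesic $c:[0,1]\to\M$, possibly constant, and a smooth vector field $V$ along $c$, put
\[
c_\epsilon(\theta):=\exp_{c(\theta)}(\epsilon V(\theta)),\qquad E(\epsilon):=\int_0^1\|c_\epsilon'(\theta)\|^2\,d\theta .
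\]
The energy $E$ is smooth, and
\begin{equation}\label{eq:variation}
\tfrac12E'(0)=\langle V,c'\rangle\Big|_0^1,\qquad
\tfrac12E''(0)\le\int_0^1\Big[\|V'\|^2+|\kappa|\big(\|V\|^2\|c'\|^2-\langle V,c'\rangle^2\big)\Big]d\theta .
\end{equation}
The inequality is the second variation formula with the sectional curvature replaced by its lower bound $\kappa$. There is no boundary term in it, because the curves $\epsilon\mapsto c_\epsilon(\theta)$ are geodesics.

Convexity is understood as in \cite{FLP}. A function $f$ with nonempty domain $\dom f:=\{p:f(p)<+\infty\}$ is \emph{convex} if any two points of $\dom f$ are joined by a minimal geodesic lying in $\dom f$, and $f$ is convex along every geodesic segment in $\dom f$. The \emph{subdifferential} $\partial f(p)$ at $p\in\dom f$ consists of the vectors $s\in T_p\M$ such that
\begin{equation}\label{eq:subgradient}
f(\exp_pv)\ge f(p)+\langle s,v\rangle\quad\text{whenever }\exp_p(\theta v)\in\dom f\text{ for all }\theta\in[0,1].
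\end{equation}
We call $f$ \emph{Lipschitz continuous with constant $\tau\ge0$} if $|f(p)-f(q)|\le\tau d(p,q)$ on $\dom f$. In that case $\|s\|\le\tau$ for $p\in\inte\dom f$ and $s\in\partial f(p)$, since \eqref{eq:subgradient} with $v=\epsilon s$ gives $\epsilon\|s\|^2\le\tau\epsilon\|s\|$ for small $\epsilon>0$.

The curvature will enter through the increasing function
\[
\zeta(r):=\frac{\sqrt{|\kappa|}\,r}{\tanh(\sqrt{|\kappa|}\,r)},\qquad \zeta(0):=1 .
\]
From $(x/\tanh x)^2=x^2+(x/\sinh x)^2$ we get
\begin{equation}\label{eq:zeta}
\zeta(r)\le\sqrt{1+|\kappa|r^2}.
\end{equation}

All the geometry is in the next lemma. Its statement is the inequality of Zhang and Sra \cite[Lemma~5]{ZS}, written for a geodesic $\gamma$ that need not be minimal.

\begin{lemma}\label{lem:geometry}
Let $q=\exp_pv$, where $\|v\|=d(p,q)=:r$, and let $\gamma(t):=\exp_p(tu)$, where $\|u\|=1$. Then
\[
d^2(\gamma(T),q)\le r^2-2\langle u,v\rangle T+\zeta(r)T^2,\qquad\forall~T\ge0 .
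\]
\end{lemma}

\begin{proof}
The cases $r=0$ and $T=0$ are trivial, so let $r,T>0$. Put $\beta:=\langle u,v\rangle$ and
\[
h(t):=d^2(\gamma(t),q),\qquad P(t):=r^2-2\beta t+At^2,
\]
with $A$ chosen so that $P(T)=h(T)$. We must show that $A\le\zeta(r)$, so we may suppose that $A\ge1$. The continuous function $h-P$ vanishes at $0$ and $T$. Hence its minimum over $[0,T]$ is attained at some $\xi\in[0,T)$, and $h(\xi)\le P(\xi)$.

Let $c:[0,1]\to\M$ be a minimal geodesic from $q$ to $\gamma(\xi)$; if $\xi=0$, take the one with $c'(1)=-v$. Let $U$ be the parallel field along $c$ with $U(1)=\gamma'(\xi)$, so that $m:=\langle U,c'\rangle$ is constant. We apply \eqref{eq:variation} to
\[
V:=\varphi U,\qquad \varphi(\theta):=\frac{\sinh(b\theta)}{\sinh b},\qquad b:=\sqrt{|\kappa|}\,r .
\]
The curve $c_\epsilon$ joins $q$ to $\gamma(\xi+\epsilon)$, so $E(\epsilon)\ge h(\xi+\epsilon)$ by Cauchy--Schwarz, with equality at $\epsilon=0$. Thus $\epsilon=0$ minimizes the smooth function $E(\epsilon)-P(\xi+\epsilon)$ on $[-\xi,T-\xi]$. Its first derivative vanishes there: for $\xi>0$ the minimum is interior, and for $\xi=0$ we have $E'(0)=-2\beta=P'(0)$. Its second derivative is therefore non-negative. By \eqref{eq:variation}, these two conditions give
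\[
m=A\xi-\beta,\qquad A\le\int_0^1\Big[(\varphi')^2+|\kappa|\big(h(\xi)-m^2\big)\varphi^2\Big]d\theta .
\]
The first relation and $A\ge1$ yield
\begin{equation}\label{eq:key}
h(\xi)\le P(\xi)=r^2+\frac{m^2-\beta^2}{A}\le r^2+m^2 .
\end{equation}
Inserting this into the second and using $\varphi''=b^2\varphi$, we obtain
\[
A\le\int_0^1\big[(\varphi')^2+b^2\varphi^2\big]d\theta=\varphi(1)\varphi'(1)=\zeta(r).\qedhere
\]
\end{proof}

\begin{remark}
The tools above are classical. Touching the distance from above by a smooth function goes back to Calabi \cite{Calabi}, and underlies the maximum principle proof of Toponogov's theorem in \cite{Karcher}. A field of the form $\varphi U$, with $b$ determined by the length of $c$, gives the Hessian bound of \cite[Lemma~3.12]{CMS}. The step we have not seen elsewhere is to determine $b$ by the \emph{initial} distance $r$ and to use \eqref{eq:key}. It says that, however long $c$ is, the component of $c'$ orthogonal to $U$ has length at most $r$. The curvature term involves only that component.
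\end{remark}

\section{Iteration-Complexity of the Subgradient Method}\label{sec:complexity}

Let $f$ be convex and lower semicontinuous. Write $f^*:=\inf f$, and let $\Omega^*$ be the possibly empty solution set of \eqref{eq:problem}. The method and the two step-size rules are those studied in \cite{FLP}.

\begin{algorithm}[Subgradient method]\label{alg}
Start from $p_0\in\inte\dom f$. For $k=0,1,\ldots$, pick $s_k\in\partial f(p_k)$ and stop if $s_k=0$. Otherwise pick $t_k>0$ and set
\[
p_{k+1}:=\exp_{p_k}\Big(-t_k\frac{s_k}{\|s_k\|}\Big).
\]
\end{algorithm}

\begin{strategy}[Exogenous step-size]\label{st:exogenous}
The step-sizes satisfy $\sum_{k=0}^\infty t_k=+\infty$ and $\sigma:=\sum_{k=0}^\infty t_k^2<+\infty$.
\end{strategy}

\begin{strategy}[Polyak's step-size]\label{st:polyak}
Here $\Omega^*\ne\varnothing$, $d_0:=d(p_0,\Omega^*)>0$, and
\[
t_k=\alpha\,\frac{f(p_k)-f^*}{\|s_k\|},\qquad 0<\alpha<\frac{2}{\zeta(d_0)} .
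\]
\end{strategy}

\emph{As in \cite{FLP}, the sequence $\{p_k\}$ is taken to be well defined and infinite, that is, $p_k\in\inte\dom f$ and $s_k\ne0$ for every $k$.} One inequality serves both strategies.

\begin{lemma}\label{lem:step}
For every $q\in\dom f$ and $k=0,1,\ldots$,
\begin{equation}\label{eq:step}
d^2(p_{k+1},q)\le d^2(p_k,q)+\zeta(d(p_k,q))\,t_k^2-\frac{2t_k}{\|s_k\|}\,[f(p_k)-f(q)].
\end{equation}
\end{lemma}

\begin{proof}
Let $\theta\mapsto\exp_{p_k}(\theta v)$, $\theta\in[0,1]$, be a minimal geodesic from $p_k$ to $q$ lying in $\dom f$. By \eqref{eq:subgradient}, $-\langle s_k,v\rangle\ge f(p_k)-f(q)$. Apply Lemma~\ref{lem:geometry} with $u=-s_k/\|s_k\|$ and $T=t_k$.
\end{proof}

\subsection{Subgradient Method with Exogenous Stepsize}

In this subsection Algorithm~\ref{alg} is run with Strategy~\ref{st:exogenous}. For $q\in\M$, the constant used in \cite{FLP} is
\[
C_{q,\kappa}:=\frac{\sinh\sqrt{\sigma|\kappa|}}{\sqrt{\sigma|\kappa|}}
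\left[1+\cosh^{-1}\Big(\cosh\big(\sqrt{|\kappa|}\,d(p_0,q)\big)\,e^{\frac12\sqrt{\sigma|\kappa|}\sinh\sqrt{\sigma|\kappa|}}\Big)\right].
\]
Our argument leads instead to
\[
D_{q,\kappa}:=\sqrt{1+|\kappa|\,d^2(p_0,q)}+\frac{|\kappa|\sigma}{2}.
\]
To bound the iterates we follow the right-hand side of \eqref{eq:zeta} along the sequence. A function of this form is used as a Lyapunov function for stochastic approximation in \cite{DJMS}.

\begin{lemma}\label{lem:bounded}
If $f(q)\le f(p_k)$ for all $k$, then $\{p_k\}$ is bounded and
\begin{equation}\label{eq:main}
d^2(p_{k+1},q)\le d^2(p_k,q)+D_{q,\kappa}\,t_k^2-\frac{2t_k}{\|s_k\|}\,[f(p_k)-f(q)],\qquad k=0,1,\ldots.
\end{equation}
\end{lemma}

\begin{proof}
Put $z_k:=\sqrt{1+|\kappa|d^2(p_k,q)}$. By \eqref{eq:step} and \eqref{eq:zeta},
\[
z_{k+1}^2\le z_k^2+|\kappa|z_kt_k^2\le\Big(z_k+\frac{|\kappa|t_k^2}{2}\Big)^2 .
\]
Hence $z_k\le z_0+|\kappa|\sigma/2=D_{q,\kappa}$ for all $k$. This bounds $\{p_k\}$ and, by \eqref{eq:zeta}, turns \eqref{eq:step} into \eqref{eq:main}.
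\end{proof}

We come to the main theorem. Its last assertion is \cite[Theorem~2]{FLP}.

\begin{theorem}\label{th:exogenous}
Let $f$ be Lipschitz continuous with constant $\tau\ge0$, and let $p_*\in\Omega^*$. For every $N=0,1,\ldots$,
\begin{equation}\label{eq:complexity}
\min\{f(p_k)-f^*~:~k=0,\ldots,N\}\le\tau\,\frac{d^2(p_0,p_*)+D_{p_*,\kappa}\sum_{k=0}^Nt_k^2}{2\sum_{k=0}^Nt_k}.
\end{equation}
Moreover $D_{p_*,\kappa}\le C_{p_*,\kappa}$, so \eqref{eq:complexity} also holds with $C_{p_*,\kappa}$ in place of $D_{p_*,\kappa}$.
\end{theorem}

\begin{proof}
Summing \eqref{eq:main} with $q=p_*$ gives
\[
2\sum_{k=0}^N\frac{t_k}{\|s_k\|}\,[f(p_k)-f^*]\le d^2(p_0,p_*)+D_{p_*,\kappa}\sum_{k=0}^Nt_k^2,
\]
and \eqref{eq:complexity} follows from $\|s_k\|\le\tau$. Now put $x:=\sqrt{|\kappa|}\,d(p_0,p_*)$ and $y:=|\kappa|\sigma/2$. Since $\sinh t\ge t$ for $t\ge0$, and $e^y\cosh x\ge\cosh(x+y)$,
\[
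C_{p_*,\kappa}\ge1+\cosh^{-1}(e^y\cosh x)\ge1+x+y\ge\sqrt{1+x^2}+y=D_{p_*,\kappa}.\qedhere
\]
\end{proof}

\begin{remark}
If the curvature is non-negative, we may let $\kappa\to0$. Then $D_{p_*,\kappa}\to1$ and \eqref{eq:complexity} takes its Euclidean form, as in \cite{BFM}.
\end{remark}

The asymptotic result \cite[Theorem~3]{FLP}, whose second part is due to \cite{Wang}, also follows from Lemma~\ref{lem:bounded}. Like the proof in \cite{FLP}, ours uses that $\{s_k\}$ is bounded when $\{p_k\}$ is. This is automatic if $f$ is Lipschitz continuous, or if $f$ is real-valued and hence locally Lipschitz. We state it explicitly because subgradients can blow up at the boundary of $\dom f$.

\begin{theorem}\label{th:asymptotic}
Suppose that $\{s_k\}$ is bounded if $\{p_k\}$ is. Then $\liminf_kf(p_k)=f^*$. If $\Omega^*\ne\varnothing$, then $\{p_k\}$ converges to a point of $\Omega^*$.
\end{theorem}

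\begin{proof}
Suppose that $\liminf_kf(p_k)>f^*$. After discarding finitely many iterates, there are $q$ and $\delta>0$ with $f(p_k)-f(q)\ge\delta$ for all $k$. By Lemma~\ref{lem:bounded}, $\{p_k\}$ is bounded, so $\|s_k\|\le L$ for some $L$. Summing \eqref{eq:main} gives $(2\delta/L)\sum_kt_k\le d^2(p_0,q)+D_{q,\kappa}\sigma$, contrary to Strategy~\ref{st:exogenous}.

If $\Omega^*\ne\varnothing$, then $\{p_k\}$ is bounded by Lemma~\ref{lem:bounded}. Some subsequence along which $f$ tends to $f^*$ therefore converges, and its limit $\bar p$ lies in $\Omega^*$ by lower semicontinuity. By \eqref{eq:main},
\[
\sup_{k\ge j}d^2(p_k,\bar p)\le d^2(p_j,\bar p)+D_{\bar p,\kappa}\sum_{i\ge j}t_i^2 ,
\]
and the right-hand side tends to $0$ as $j$ runs through that subsequence.
\end{proof}

\subsection{Subgradient Method with Polyak Stepsize}

Now Algorithm~\ref{alg} is run with Strategy~\ref{st:polyak}. Following \cite{FLP}, put $C_{\kappa,d_0}:=2/\alpha-\zeta(d_0)>0$. Once \eqref{eq:step} is available, their induction applies directly.

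\begin{theorem}\label{th:polyak}
Let $f$ be Lipschitz continuous with constant $\tau\ge0$. For every $N=0,1,\ldots$,
\begin{equation}\label{eq:polyak}
\sum_{k=0}^N[f(p_k)-f^*]^2\le\frac{\tau^2d_0^2}{\alpha^2C_{\kappa,d_0}},\qquad
\min_{0\le k\le N}\,[f(p_k)-f^*]\le\frac{\tau d_0}{\sqrt{\alpha^2C_{\kappa,d_0}(N+1)}} .
\end{equation}
\end{theorem}

\begin{proof}
Since $\Omega^*$ is closed, there is $\bar q\in\Omega^*$ with $d(p_0,\bar q)=d_0$. With $d_k:=d(p_k,\bar q)$, inequality \eqref{eq:step} reads
\[
d_{k+1}^2\le d_k^2-\big[2/\alpha-\zeta(d_k)\big]t_k^2 .
\]
As $\zeta$ is increasing, induction gives $d_k\le d_0$ and $d_{k+1}^2\le d_k^2-C_{\kappa,d_0}t_k^2$ for all $k$. Hence $C_{\kappa,d_0}\sum_{k=0}^Nt_k^2\le d_0^2$. Because $t_k\ge\alpha[f(p_k)-f^*]/\tau$, this proves the first bound, which implies the second.
\end{proof}

\begin{remark}\label{rem:alpha}
In the arXiv version of \cite[Theorem~4]{FLP} these bounds are stated without the factor $\alpha^2$, although it appears in the proof given there. For $\alpha\ge1$, \eqref{eq:polyak} implies the bounds as stated. For $\alpha<1$ the factor cannot be dropped; see Example~\ref{ex:polyak}.
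\end{remark}

\section{Numerical examples}\label{sec:examples}

The following values come from evaluating closed formulas.

\begin{example}[Size of the constants]
Let $\kappa=-1$ and $d(p_0,p_*)=1$. For $t_k=1/(k+1)$ we have $\sigma=\pi^2/6$, so $D_{p_*,\kappa}\approx2.24$ and $C_{p_*,\kappa}\approx4.13$. For $t_k=5/(k+1)$ we have $D_{p_*,\kappa}\approx22$, while $C_{p_*,\kappa}>4\cdot10^4$.
\end{example}

\begin{example}[The factor $\alpha^2$]\label{ex:polyak}
Let $\M=\mathbb{R}^2$, $f(p)=\|p\|$, $\|p_0\|=1$ and $0<\alpha<1$. Then $\tau=d_0=1$, and Strategy~\ref{st:polyak} is admissible for all $\kappa<0$ close to $0$. It produces $p_k=(1-\alpha)^kp_0$, so
\[
\sum_{k=0}^\infty[f(p_k)-f^*]^2=\frac1{\alpha(2-\alpha)}=\lim_{\kappa\to0}\frac1{\alpha^2C_{\kappa,d_0}} .
\]
Thus the first bound in \eqref{eq:polyak} is attained in the limit. Without $\alpha^2$, both bounds would fail at $N=0$ for $\kappa$ close to $0$, since $C_{\kappa,d_0}\to2/\alpha-1>1$.
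\end{example}

\section{Conclusion}\label{sec:conclusion}

Under a lower curvature bound, the complexity analysis of the subgradient method needs only two additions to the Euclidean one: a second derivative test for the energy of one family of curves, and the completion of a square. Lemma~\ref{lem:geometry} does not involve $f$, so its proof can also replace the appeal to Toponogov's theorem in other analyses on manifolds that rely on the Zhang--Sra inequality. It does use the smooth structure, whereas the argument of \cite{ZS} applies to Alexandrov spaces as well.

\end{document}
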